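# Quantum Multiproposal MCMC as Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiproposal Markov chain Monte Carlo (MCMC) selects each new state from the current state and $P$ proposals, and a direct implementation evaluates the target at all of them. Lin, Chen, Lemey, Suchard, Holbrook and Hsieh prove that an iteration of their quantum algorithm, QPMCMC2, makes the same selection with three oracle calls and a success probability bounded below independently of $P$. Their proof follows an entangled state on six registers through the circuit. We give a shorter proof that never computes this state. The proposal label is used only as a control, so it can be measured as soon as it is prepared, and what remains is one uniform draw and one coin toss. The argument also shows that (1) a classical sampler needs no more oracle calls than the quantum iteration, and (2) redrawing the proposals after a failed attempt can change the stationary distribution.

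## 1 Introduction

Multiproposal MCMC methods (Tjelmeland, 2004; Calderhead, 2014) consider many candidate moves at each step. Under Tjelmeland's joint proposal, the next state is chosen among $P+1$ candidates with probability proportional to the target, which costs $P+1$ target evaluations if done directly. Holbrook (2023) lowers this count to $\mathcal O(\sqrt P)$ by quantum optimization. Lin et al. (2023) assume a bound on the target ratios between neighboring states and remove the dependence on $P$. Their main result, Theorem 3.1, gives the output distribution, success probability and cost of one QPMCMC2 iteration.

We reprove that theorem (Section 3.2) for the same circuit and under the same hypotheses. The original argument computes the state after each stage, splits the final state into normalized success and failure components, and then follows two successive measurements. Ours measures the label register first. No entanglement then arises, and the probabilistic claims follow from a product of two probabilities.

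The ingredients are well known. That measurement commutes with controls is a form of the deferred measurement principle (Griffiths and Niu, 1996; Nielsen and Chuang, 2010, Section 4.4). Drawing a uniform index and accepting it with probability proportional to its weight is the rejection method of von Neumann (1951). It appears in this form as stochastic acceptance (Lipowski and Lipowska, 2012) and as the Bernoulli race (Dughmi et al., 2017), which Schmon et al. (2019) apply to particle resampling. Its coherent analogue, developed by Grover (2000) and Ozols et al. (2012), uses the same controlled rotation as QPMCMC2.

Within multiproposal MCMC, the closest observation we know is that of Glatt-Holtz et al. (2026, Remark 2.1). They note that kernels with Metropolis-type acceptances can be run by drawing the index first. The Barker-type probabilities considered here depend on all the proposals at once and are not of that form. Our contribution is to identify the QPMCMC2 iteration with one round of classical rejection sampling and to obtain the theorem from this. We are not aware of an earlier proof along these lines.

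## 2 Preliminaries

This section fixes the classical iteration and the computational model. Both are those of Lin et al. (2023), and all references to their numbering are to the revised arXiv version.

### 2.1 Multiproposal MCMC with a Tjelmeland kernel

Let $\pi$ be a positive probability mass function on a finite or countable set $\mathcal A$, and let $\bar q$ be a Markov kernel on $\mathcal A$ with $\bar q(\theta,\theta')=\bar q(\theta',\theta)$. From the current state $\theta_0$, draw
$$
\bar\theta\sim\bar q(\theta_0,\cdot),\qquad \theta_1,\dots,\theta_P\overset{iid}{\sim}\bar q(\bar\theta,\cdot).
$$
We call $C=(\bar\theta,\theta_1,\dots,\theta_P)$ the *cloud*. The *classical iteration* (their Algorithm 3) draws the cloud, chooses a label $p\in\{0,\dots,P\}$ with probability
$$
\pi_p=\frac{\pi(\theta_p)}{\sum_{p'=0}^P\pi(\theta_{p'})},\tag{1}
$$
and returns $\theta_p$.

Call $\theta$ and $\theta'$ *neighbors* if $\bar q(\theta',\theta)>0$. Let $\mathcal M$ be the infimum of $\pi(\theta)/\pi(\theta')$ over ordered pairs of neighbors. Given a finite upper bound $\mathcal L$ on the same ratios, set
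$$
\pi^*_{\bar\theta}(\theta)=\frac{\pi(\theta)}{\mathcal L\,\pi(\bar\theta)}.
$$

### 2.2 Quantum operations and measurement

The circuit uses the following unitary operations. On basis states, each writes to a register initialized to zero and leaves the registers it reads unchanged.

- **The sampling oracle $O_{\bar q}$** supplies the cloud. With its random choices fixed, it writes $\bar\theta$ when called on $\theta_0$. It writes $\theta_p$ when called on $\bar\theta$ under the control of a label $p\in\{0,\dots,P\}$.
- **The evaluation oracle $O_{\pi^*_{\bar\theta}}$** reads $\theta$ and writes $\pi^*_{\bar\theta}(\theta)$.
- **The controlled rotation $CR$** reads $x\in[0,1]$ and sends a qubit from $|0\rangle$ to $\sqrt{1-x}\,|0\rangle+\sqrt x\,|1\rangle$.

In a state $\psi$, a measurement outcome with projector $F$ has probability $\|F\psi\|^2$. In particular, applying $CR$ to a definite value $x$ and measuring the qubit gives $1$ with probability $x$.

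We write $\mathbb T(O)$ for the cost of an oracle $O$. As in the original theorem, arithmetic is exact and each non-oracle instruction is charged $\mathcal O(1)$. In a count of elementary gates, that term stands for the cost of loading $\theta_0$, preparing $\lceil\log_2(P+1)\rceil$ label qubits, rotating and measuring.

## 3 Main Result: A Quantum Iteration Is One Coin Toss

We first state the theorem and a consequence of our proof. We then compare the two arguments, and finally give the circuit (Algorithm 1) and the proofs.

**Theorem 3.1** (Lin et al., 2023). *Fix $\theta_0$, $P$ and a bound $\mathcal L$ as in Section 2.1. Conditionally on any cloud that can be drawn from $\theta_0$, Algorithm 1 has the following properties.*

*(a) It succeeds with probability*
$$
R=\frac1{P+1}\sum_{p=0}^P\pi^*_{\bar\theta}(\theta_p).
$$

*(b) This probability satisfies $R\ge\mathcal M/\mathcal L$.*

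*(c) It is equivalent to the classical iteration: given success, its output is distributed as $\theta_p$ with $p$ drawn from (1).*

*(d) Its running time is $2\mathbb T(O_{\bar q})+\mathbb T(O_{\pi^*_{\bar\theta}})+\mathcal O(1)$.*

The conditioning on the cloud is implicit in the original, where both $R$ and the success state are functions of $\bar\theta,\theta_1,\dots,\theta_P$. Section 4 shows that it cannot be dropped from (c). An unconditional equivalence follows by repetition.

**Corollary 3.1.1.** *Draw the cloud once and run Algorithm 1 on it until the first success. The output has exactly the distribution of the classical iteration, and the expected number of runs is at most $\mathcal L/\mathcal M$. For every $P$, a classical algorithm produces the same distribution using, in expectation, at most $1+\mathcal L/\mathcal M$ draws from $\bar q$ and $\mathcal L/\mathcal M$ evaluations of $\pi^*_{\bar\theta}$.*

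### 3.1 Significance

#### 3.1.1 Simplification of the proof

The original proof is elementary. It consists of the state calculation in Section 3.2 of Lin et al. (2023), followed by the remark that an average is at least its smallest term. We keep that remark. The intermediate entangled states, the success and failure decomposition, and the renormalized state after measurement are all replaced by the commutation identity (3). The proof uses only the definitions in Section 2.

#### 3.1.2 Dependence on the number of proposals

The proof also explains why $P$ is absent from the oracle count. Rejection sampling never computes the denominator of (1), and each attempt inspects a single candidate. By Corollary 3.1.1, the independence of $P$ comes from the bound $\mathcal L$ and does not require evaluating the proposals in superposition.

### 3.2 The iteration and its analysis

The circuit has a label register $\mathcal P$, state registers $\mathcal H_0,\mathcal H_1,\mathcal H_2$, a weight register $\Pi$ and a flag qubit $\mathcal S$.

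> **Algorithm 1.** One QPMCMC2 iteration (Algorithm 5 of Lin et al., 2023)
>
> 1. Set all registers to zero.
> 2. Load $\theta_0$ into $\mathcal H_0$.
> 3. Call $O_{\bar q}$ on $\mathcal H_0$, writing $\bar\theta$ to $\mathcal H_1$.
> 4. Put $\mathcal P$ in the uniform superposition of the labels $0,\dots,P$.
> 5. Call $O_{\bar q}$ on $\mathcal H_1$, controlled by the label $p$, writing $\theta_p$ to $\mathcal H_2$.
> 6. Call $O_{\pi^*_{\bar\theta}}$ on $\mathcal H_2$, writing to $\Pi$.
> 7. For every value of the label, apply $CR$ to $\mathcal S$ with the value in $\Pi$.
> 8. Measure $\mathcal S$. On outcome $1$ (*success*), measure $\mathcal H_2$ and return the result. Otherwise report failure.

*Proof of Theorem 3.1.* Fix the cloud and put $w_p=\pi^*_{\bar\theta}(\theta_p)$. Every $\theta_p$ is a neighbor of $\bar\theta$, including $\theta_0$ because $\bar q$ is symmetric. Hence
$$
\mathcal M/\mathcal L\le w_p\le1,\qquad p=0,\dots,P,\tag{2}
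$$
and the rotation in line 7 is defined.

Lines 5–7 use $\mathcal P$ only as a control, so their product $U$ commutes with each projector $E_p=|p\rangle\langle p|_{\mathcal P}$. For the state $\psi$ after line 4 and any projector $F$ on the other registers,
$$
\|FU\psi\|^2=\sum_p\|E_pFU\psi\|^2=\sum_p\|FUE_p\psi\|^2.\tag{3}
$$
That is, measuring $\mathcal P$ directly after line 4 does not change the distribution of the results in line 8.

Make this measurement. It gives a uniform label $I$. Lines 5 and 6 write $\theta_I$ and $w_I$, and lines 7 and 8 return $\theta_I$ with probability $w_I$. Therefore
$$
\Pr(I=p\text{ and success}\mid C)=\frac{w_p}{P+1}.\tag{4}
$$
Summing over $p$ gives (a), and (2) then gives (b). The right side of (4) is proportional to $\pi(\theta_p)$, so given success $I$ has distribution (1), which is (c). Finally, lines 3 and 5 call $O_{\bar q}$, line 6 calls $O_{\pi^*_{\bar\theta}}$, and no other line calls an oracle, which gives (d). $\square$

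### 3.3 Repetition until success

After the early measurement, each step of Algorithm 1 is a classical operation. Repeating these steps and generating each proposal only when it is needed gives the following sampler.

> **Algorithm 2.** Classical multiproposal iteration by rejection
>
> 1. Draw $\bar\theta\sim\bar q(\theta_0,\cdot)$. Start a dictionary with the single entry $0\mapsto\theta_0$.
> 2. Draw $I$ uniformly from $\{0,\dots,P\}$.
> 3. If $I$ has no entry, draw $\theta_I\sim\bar q(\bar\theta,\cdot)$ and store $I\mapsto\theta_I$.
> 4. With probability $\pi^*_{\bar\theta}(\theta_I)$, return $\theta_I$. Otherwise go to line 2.

*Proof of Corollary 3.1.1.* The neighbor relation is symmetric, so $\mathcal M\ge1/\mathcal L>0$. Given the cloud, the runs are independent and each obeys (4). Their number is geometric with mean $1/R\le\mathcal L/\mathcal M$, and the first successful label equals $p$ with probability
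$$
\sum_{k\ge0}(1-R)^k\frac{w_p}{P+1}=\frac{w_p}{(P+1)R}=\pi_p.
$$
Averaging over the cloud gives the distribution of the classical iteration.

If all the proposals were drawn in line 1, each pass through lines 2–4 of Algorithm 2 would also obey (4). Given $\bar\theta$, a proposal whose label has not yet appeared is independent of the execution so far. Postponing its draw until line 3 therefore changes neither the distribution of the output nor that of the number of passes. Line 1 makes one draw from $\bar q$, and each pass makes at most one more draw and one evaluation. $\square$

## 4 Case Study: A Single Ancestral Trait

After a failure, the outer loop of QPMCMC2 (Algorithm 4 of Lin et al., 2023) calls the whole iteration again. If that call uses fresh randomness, it draws a new cloud, and clouds with large $R$ are favored. The same reweighting is familiar from the chain of accepted Metropolis–Hastings states (Douc and Robert, 2011). The example below is not needed for the proofs above. It shows why the cloud is held fixed in their statements.

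In the phylogenetic Ising model of Lin et al. (2023), take one ancestor with spin $\sigma\in\{-1,+1\}$, joined to two observed leaves of spin $+1$. The posterior is proportional to $e^{2J\sigma}$, so the coupling $J=\frac14\log2$ gives $\pi(-1)=1/3$ and $\pi(+1)=2/3$. Their flip-or-stay kernel is $\bar q\equiv1/2$, and any $\mathcal L\ge2$ is admissible.

**Proposition 4.1.** *In this example, for every $P\ge1$, the classical iteration leaves $\pi$ invariant. The chain that draws a new cloud after each failure has a unique stationary distribution $\mu$, and*
$$
\mu(-1)=\frac{3P+2}{9P+10}<\frac13.
$$

*Proof.* If $\theta_0\sim\pi$, the joint probability of $\theta_0$, the cloud and the label $p$ in the classical iteration is
$$
\frac{\pi(\theta_0)\pi(\theta_p)}{\sum_{p'}\pi(\theta_{p'})}\prod_{p'=0}^P\bar q(\bar\theta,\theta_{p'}).
$$
This is unchanged when $\theta_0$ and $\theta_p$ are exchanged, so the output also has distribution $\pi$.

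For the second chain, start at $\theta_0=x$. Here $\bar\theta,\theta_1,\dots,\theta_P$ are independent and uniform, so averaging (4) gives
$$
\Pr(\text{success with output }y)=\frac{\mathbb E[1/\pi(\bar\theta)]}{(P+1)\mathcal L}\;\pi(y)\left(\mathbf 1_{\{y=x\}}+\frac P2\right).
$$
Independent repetition until success normalizes this expression over $y$, which yields the kernel
$$
Q(x,y)=\frac{\pi(y)\,(2\cdot\mathbf 1_{\{y=x\}}+P)}{2\pi(x)+P}.
$$
All entries of $Q$ are positive, and $Q$ satisfies detailed balance for $\mu(x)\propto\pi(x)(2\pi(x)+P)$. Substituting the values of $\pi$ completes the proof. $\square$

Thus the output of Algorithm 1, conditioned on success alone, need not have the distribution of the classical iteration. Reusing the sampling oracle's random choices until success, as in Corollary 3.1.1, makes the chain exact.

## 5 Discussion

Measuring the label first reduces the QPMCMC2 iteration to the single identity (4). Its success probability, its selection rule and a classical implementation all follow from there.

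The argument does not extend to the amplitude-amplified variant that Lin et al. (2023) give as a separate corollary. Amplitude amplification (Brassard et al., 2002) repeatedly undoes the preparation of the label register, so that register is no longer only a control and (3) does not apply. Its reduction of the number of rounds from order $1/R$ to order $1/\sqrt R$ is not reproduced by Algorithm 2. Measured in oracle calls against that sampler, the advantage of quantum computation lies in the dependence on $R$ rather than on $P$.
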